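# The Hardness of Separating {0, ½}-Cuts, and Bounded-Rank Families that Imply Them, for Classical Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caprara and Fischetti separated a subclass of {0, ½}-cuts in polynomial time for the Clique Partitioning, Asymmetric Traveling Salesman, Plant Location, Acyclic Subgraph and Linear Ordering polytopes. They left open the complexity of separating lifted odd CAT inequalities. We prove that this problem is NP-complete, as is the separation of all {0, ½}-cuts for the standard formulation of each of the five polytopes.

Passing to a larger family of bounded rank does not help. For fixed $r$ and $\eta>0$, it is NP-hard to distinguish a point that violates one of these cuts by at least $\frac12-\eta$ from a point that survives $r$ Sherali-Adams levels followed by $r$ rounds of all Chvátal-Gomory cuts. It also follows that the first Chvátal closure of the fractional stable set polytope is the only closure of fixed positive order over which one can optimize in polynomial time, unless P = NP.

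## 1 Introduction

Let $P:=\{x\in R^n: Ax\le b\}$, where $A$ and $b$ are integer and the system includes the bounds $0\le x\le 1$. An inequality $c^Tx\le d$, with $c$ and $d$ integer, is a *Chvátal-Gomory (CG) cut* for $P$ if $c^Tx<d+1$ on $P$. Put $P_0:=P$, and let $P_{r+1}$ be the set of points of $P_r$ that satisfy all CG cuts for $P_r$. An inequality has *rank* at most $r$ if it is valid for $P_r$. A *{0, ½}-cut* is a CG cut $\mu^TAx\le\lfloor\mu^Tb\rfloor$ with $\mu\in\{0,\frac12\}^m$ and $\mu^TA$ integer. Adding all these cuts to $P$ gives $P_{1/2}$.

Caprara and Fischetti (1996) identified the separation of {0, ½}-cuts with the search for a lightest member of a binary clutter. The problem is therefore NP-hard when $A$ is part of the input. Related hardness results are known for $P_1$ (Eisenbrand, 1999), for polytopes in the unit cube (Letchford, Pokutta and Schulz, 2011; Brugger and Schulz, 2022), and for packing polytopes (Eisenbrand, Fiorini, Rohwedder and Wei, 2026). These reductions construct the matrix $A$. In a cutting-plane algorithm for, say, linear ordering, the matrix is determined by the number of nodes and only the point varies.

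For five such formulations, Caprara and Fischetti obtained polynomial algorithms by weakening the rows until each has at most two odd coefficients. One would like to avoid this loss of strength. For the asymmetric traveling salesman problem, for example, the weakened rows give the weak odd CAT inequalities. The facet-defining inequalities of Balas (1989) are the lifted ones, which need the original rows. Caprara and Fischetti recorded their separation as an open problem, together with that of comb inequalities.

Finet and Drouin-Touchette (2026) recently proved that comb separation is NP-hard, and Müller (1996) proved hardness for fence inequalities. Hardness for one class, however, says nothing about a larger class. Enlarging the class is a standard way of obtaining polynomial separation algorithms; see Caprara and Fischetti (1996), Letchford (2001), and Fleischer, Letchford and Lodi (2006). Our result rules out all enlargements of bounded rank at once.

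Let $\hat P_r$ be obtained by forming the level-$r$ relaxation of Sherali and Adams (1990), applying $r$ rounds of CG cuts to it in the lifted space, and projecting onto the $x$-variables. Then $\hat P_r\subseteq P_r\subseteq P_{1/2}$ for $r\ge1$.

**Theorem 1** *Fix an integer $r\ge1$, a rational $\eta\in(0,\frac14]$, and one of the following formulations, as defined in Section 5:*

- *clique partitioning, asymmetric traveling salesman, plant location, acyclic subgraph, or linear ordering;*
- *set partitioning with at most three ones in each row and column;*
- *stable set or Boolean quadric, with triangle inequalities.*

*Given an instance and a rational point $x^*\in P$, it is NP-hard to distinguish between the following cases:*

*(a) $x^*$ violates a {0, ½}-cut by at least $\frac12-\eta$;*

*(b) $x^*\in\hat P_r$.*

*For the asymmetric traveling salesman formulation, the cut in (a) can be required to be a lifted odd CAT inequality. For the acyclic subgraph and linear ordering formulations, it can be required to have the form (7) below.*

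No point of $P$ violates a {0, ½}-cut by more than $\frac12$. For an explicitly given system, a cut violated by exactly $\frac12$ can be found by Gaussian elimination (Caprara, Fischetti and Letchford, 2000). Thus $\eta>0$ is necessary.

**Corollary 1** *Deciding whether a point satisfying the degree and subtour elimination constraints violates a lifted odd CAT inequality is NP-complete. For each formulation of Theorem 1, deciding whether a point of $P$ violates a {0, ½}-cut is NP-complete.*

**Corollary 2** *Fix $r$ and a formulation of Theorem 1. Let $\mathcal F$ be a family of inequalities valid for $\hat P_r$, for instance a family of rank at most $r$. Suppose that $\mathcal F$ and $Ax\le b$ together imply all {0, ½}-cuts, or just the special cuts named in Theorem 1. Then separation for $\mathcal F$ is NP-hard.*

Both corollaries are immediate. A violated member of the family exists in case (a), and none exists in case (b). Membership in NP in Corollary 1 holds because a minimal set of rows giving a violated cut has at most $n+1$ elements.

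The main step of the proof concerns case (b). A CG cut may combine arbitrarily many rows with arbitrarily small multipliers. We show that, to remove our point, it must nevertheless depend on only a few variables of an underlying parity system. On so few variables the point agrees with an average of integer solutions.

Section 2 fixes the notation. Section 3 proves the rank bound, and Section 4 turns it into a general reduction through set partitioning. Section 5 applies the reduction to each formulation. Section 6 discusses its limits.

## 2 Notation and basic definitions

An equation in $Ax\le b$ is regarded as two inequalities. Suppose that the sum of some rows has even coefficients and an odd right-hand side, and that their total slack at $x^*$ is $\sigma$. Then $x^*$ violates the associated {0, ½}-cut by $(1-\sigma)/2$.

A *parity system* $\Sigma$ consists of equations $\sum_{\nu\in S_e}z_\nu\equiv\beta_e \pmod 2$. For a set $U$ of equations, let $S(U)$ be the symmetric difference of their supports, and let $\beta(U):=\sum_{e\in U}\beta_e \bmod 2$. We call $U$ a *dependency* if $S(U)=\emptyset$, and an *odd dependency* if in addition $\beta(U)=1$.

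Let $\tau(\Sigma)$ be the smallest size of an odd dependency, or $+\infty$ if there is none. Any set of fewer than $\tau(\Sigma)$ equations has a common solution.

Consider a binary clutter $\{u: Qu\equiv d \pmod 2\}$ with $d\ne0$. Row operations turn $d$ into the first unit vector. Each column of $Q$ can then be read as an equation whose right-hand side is its first entry, and the members of the clutter are the odd dependencies. The inapproximability of the binary nearest codeword problem therefore takes the following form.

**Theorem 2** (Arora, Babai, Stern and Sweedyk, 1997) *For every constant $\gamma\ge1$, given a parity system $\Sigma_0$ and an integer $k\ge1$, it is NP-hard to distinguish $\tau(\Sigma_0)\le k$ from $\tau(\Sigma_0)>\gamma k$.*

A function is *$D$-local* if it depends on at most $D$ of its arguments. Every $g:\{0,1\}^N\to R$ has a unique expansion

$$g=\sum_S\hat g(S)\chi_S,\qquad \chi_S(z):=(-1)^{\sum_{\nu\in S}z_\nu}.$$

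Its *degree* is the largest $|S|$ with $\hat g(S)\ne0$. Its mean over $\{0,1\}^N$ is $E[g]=\hat g(\emptyset)$. A sum of integer-valued $D$-local functions has degree at most $D$, and all its coefficients $\hat g(S)$ are multiples of $2^{-D}$. Sums and spans of sets are taken over $GF(2)$.

The *level-$r$ Sherali-Adams relaxation* is obtained by multiplying each row of $b-Ax\ge0$ by each product of at most $r$ factors $x_j$ or $1-x_j$. One then replaces $x_j^2$ by $x_j$, and each remaining monomial of degree at least two by a new variable.

## 3 Binary clutters and Chvátal rank

Throughout this section, $D\ge5$ is a fixed integer.

### 3.1 Reduction to a sparse system

We first modify the parity system so that every short consequence has a short derivation.

**Lemma 1** *Given $\Sigma_0$, one can construct in polynomial time an integer $L$ and a parity system $\Sigma$, with four or five variables in each equation, such that:*

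*(i) $\tau(\Sigma)=L^2\tau(\Sigma_0)$;*

*(ii) every nonempty dependency of $\Sigma$ has more than $D^2(D+1)$ equations;*

*(iii) if $|S(U)|\le D$, then $S(U)=S(U')$ for some $U'$ with $|U'|\le D^2$.*

**Proof.** Let $\Sigma_0$ have $n_0\ge1$ variables. Put $t:=5D^2+D+1$ and $L:=tn_0$. Replace each variable, wherever it occurs, by the sum of a group of $t$ new variables, called its *copies*.

For each resulting equation $e$, take an $L\times L$ toroidal grid $G_e$ with a fresh variable on every edge. Assign the copies occurring in $e$ to distinct nodes of $G_e$. Each node gives an equation of $\Sigma$, whose variables are the four incident edges and the assigned copy, if any. One node of $G_e$ has right-hand side $\beta_e$, and the others have right-hand side zero.

The equations of $G_e$ add up to $e$. A set of nodes in which all edge variables cancel is a union of whole grids. This gives (i), and also (ii) because $L^2>D^2(D+1)$.

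For (iii), let $U_e$ be the part of $U$ in $G_e$, and let $d_e$ be the number of grid edges leaving $U_e$. Then $\sum_e d_e\le D<L$. Call a row or column of the grid *mixed* if it meets both $U_e$ and its complement. At most $d_e$ rows and at most $d_e$ columns are mixed.

Unmixed rows and unmixed columns therefore exist. Since every row meets every column, they all lie on the same side of the cut. The other side, $U'_e$, lies in the intersection of the mixed rows with the mixed columns. Hence $|U'_e|\le d_e^2$.

Put $U':=\bigcup_eU'_e$, so that $|U'|\le D^2$. The set $U\triangle U'$ is a union of whole grids, so $S(U\triangle U')$ is a union of whole groups of copies. Its size is at most $D+5D^2<t$. It is therefore empty. □

### 3.2 Local averages

Let $\Sigma$ be as in Lemma 1, with $N$ variables. Call a set $S$ with $|S|\le D$ *determined* if it lies in the span of the supports $S_e$. By (ii) and (iii), such a set equals $S(U_S)$ for a unique $U_S$ with $|U_S|\le D^2$.

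Define a linear functional $E_0$ on the functions of degree at most $D$ by

$$E_0[\chi_S]:=\begin{cases}(-1)^{\beta(U_S)}&\text{if $S$ is determined,}\\ 0&\text{otherwise.}\end{cases}$$

These values can be computed in polynomial time. Functionals of this kind are due to Grigoriev (2001) and Schoenebeck (2008).

**Lemma 2** *Let $Y$ be a set of variables with $\tau(\Sigma)>D^2(|Y|+1)$. If $g\ge0$ has degree at most $D$ and depends only on $Y$, then $E_0[g]\ge0$. In particular, $E_0[g]\ge0$ for every nonnegative $D$-local function $g$.*

**Proof.** Among the determined subsets of $Y$, choose a maximal linearly independent family $S_1,\dots,S_q$. Then $q\le|Y|$, so the equations in $U_{S_1}\cup\dots\cup U_{S_q}$ have a common solution $z^0$.

Any determined $S\subseteq Y$ is the sum of some of the $S_i$. The sum of $U_S$ and the corresponding $U_{S_i}$ is a dependency with at most $D^2(|Y|+1)$ equations, so it is not odd. Therefore $\chi_S(z^0)=(-1)^{\beta(U_S)}$.

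Add to $z^0$, modulo 2, a uniformly random solution of the homogeneous version of $\Sigma$. For $S\subseteq Y$ with $|S|\le D$, the expectation of $\chi_S$ is $\chi_S(z^0)$ if $S$ is determined, and zero otherwise. Hence $E_0[g]$ is the expectation of $g$ under this distribution.

The last assertion follows from Lemma 1(ii). □

The next lemma says that a nonnegative function of the kind we need cannot have both a small mean and many relevant variables. Its proof is the sum-free set argument of Crowston et al. (2014).

**Lemma 3** *Let $g\ge0$ have degree at most $D$, and let all its coefficients be multiples of $2^{-D}$. Then $g$ depends on at most $D2^{D+1}E[g]$ variables.*

**Proof.** Let $\mathcal M$ consist of the nonempty sets $S$ with $\hat g(S)\ne0$, and let $Y$ be their union. A uniformly random vector in the span of $\mathcal M$ contains each element of $Y$ with probability $\frac12$. So some vector in this span has at least $|Y|/2$ elements.

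Write this vector as a sum of as few members $S_1,\dots,S_q$ of $\mathcal M$ as possible. Then $q\ge|Y|/(2D)$. By minimality, no sum of two or more of the $S_i$ belongs to $\mathcal M\cup\{\emptyset\}$. In particular, the $S_i$ are independent.

Average $g$ over the nonempty affine subspace on which $\chi_{S_i}=-\operatorname{sign}\hat g(S_i)$ for all $i$. The characters outside the span of the $S_i$ average to zero. The only members of $\mathcal M$ in that span are the $S_i$ themselves. Thus

$$0\le E[g]-\sum_{i=1}^q|\hat g(S_i)|\le E[g]-q2^{-D}.$$

Together with $q\ge|Y|/(2D)$, this proves the lemma. □

### 3.3 Surviving several rounds of cuts

For $0\le\varepsilon\le1$, put $E_\varepsilon:=(1-\varepsilon)E_0+\varepsilon E$. We apply these functionals to vectors coordinate by coordinate.

**Theorem 3** *Let $Q$ be a rational polytope, and let $y$ map $\{0,1\}^N$ to integer points of $Q$. Suppose that each coordinate of $y$ is $D$-local and that $E_0[y]\in Q$. If $r\ge1$, $0<\varepsilon\le1$ and*

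$$\tau(\Sigma)>D^32^{D+2}\,r/\varepsilon, \tag{1}$$

*then $E_\varepsilon[y]\in Q_r$.*

**Proof.** Put $\delta:=\varepsilon/r$. We show by induction that $E_{s\delta}[y]\in Q_s$ for $s=0,\dots,r$. The case $s=0$ is assumed.

Suppose that the claim holds for some $s<r$, and that $E_{(s+1)\delta}[y]$ violates a CG cut $c^Ty\le d$ for $Q_s$. Define

$$g(z):=d-c^Ty(z),\qquad \varphi(\theta):=E_\theta[g].$$

The cut holds at all integer points of $Q$, so $g\ge0$. The affine function $\varphi$ satisfies

$$\varphi(s\delta)>-1,\qquad \varphi((s+1)\delta)<0,\qquad \varphi(1)=E[g]\ge0.$$

Its slope is therefore positive and smaller than $1/\delta$. It follows that

$$E_0[g]<0\qquad\text{and}\qquad E[g]<1/\delta.$$

Now $g$ is a sum of integer-valued $D$-local functions. By Lemma 3, it depends on a set $Y$ of fewer than $D2^{D+1}r/\varepsilon$ variables. By (1), we have $\tau(\Sigma)>D^2(|Y|+1)$. Lemma 2 gives $E_0[g]\ge0$, a contradiction. □

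Following a segment through successive closures is a device of Chvátal, Cook and Hartmann (1989), also used by Rothvoß and Sanità (2017). Singh and Talwar (2010) combined locally consistent distributions with perturbations to obtain integrality gaps for CG cuts. What is needed here is that the bound (1) is *linear* in $1/\varepsilon$. This is why the constant gap of Theorem 2 suffices.

## 4 A reduction through set partitioning

Call a 0-1 matrix $B$, with row set $I$ and column set $J$, *cubic* if each row has three ones and each column has between one and three. For $R\subseteq I$, let $O(R)$ be the set of columns with an odd number of ones in $R$. We write $w(O):=\sum_{j\in O}w_j$.

**Lemma 4** *Given $\Sigma$ as in Lemma 1, one can construct in polynomial time a cubic matrix $B$ and 5-local 0-1 functions $w_j(z)$, $j\in J$, with $Bw(z)=\mathbf 1$ for every $z\in\{0,1\}^N$. Moreover, for each odd dependency $U$ there is a set $R\subseteq I$, with $|R|\ge3$ odd, such that*

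$$\sum_{j\in O(R)}E_\varepsilon[w_j]=\varepsilon|U|/2\qquad\text{for all }\varepsilon\in[0,1]. \tag{2}$$

**Proof.** We describe columns by their functions and rows by identities. Each occurrence of $0$ below is a fresh column carrying the zero function.

Let $f,g,h$ be three columns whose sum is always odd. A *gate* on them has three new columns $f',g',h'$. Here $f'=1$ if and only if $f$ is the only one of $f,g,h$ equal to 1, and $g'$ and $h'$ are defined likewise. The rows of the gate are

$$f+g'+h'=1,\qquad f'+g+h'=1,\qquad f'+g'+h=1.$$

They cover each of $f,g,h$ once and each new column twice.

Consider an equation $e$, say $z_1+\dots+z_a\equiv\beta_e$. Create a new column for each of its variables. Put $f_0:=0$ and $f_i:=(1+f_{i-1}+z_i)\bmod2$, and place a gate on $f_{i-1},z_i,f_i$ for $i=1,\dots,a$.

Let $v_e(z)$ be 1 if $z$ violates $e$, and 0 otherwise. If $a\equiv\beta_e \pmod 2$, then $f_a=v_e$. Otherwise add a column $v_e$ and the row $f_a+v_e+0=1$. In both cases the number of rows made for $e$ has the parity of $\beta_e$. The columns they cover an odd number of times are $v_e$, the columns of the variables of $e$, and some zero columns.

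Finally, order the columns that carry the same variable $z_\nu$. Join each two consecutive ones, $f$ and $g$, by a *link*. It consists of a new column $h:=1-z_\nu$ and the two rows $f+h+0=1$ and $h+g+0=1$. The resulting matrix is cubic.

Let $U$ be an odd dependency. Put into $R$ all rows made for the equations of $U$. Each variable occurs in an even number of these equations. Pair the corresponding columns in order, and add to $R$ all links between the two columns of each pair.

Then $|R|$ is odd and at least 3, and $O(R)$ consists of the columns $v_e$, $e\in U$, and zero columns. Since $v_e=\frac12(1-(-1)^{\beta_e}\chi_{S_e})$, we have $E_0[v_e]=0$ and $E[v_e]=\frac12$. This gives (2). □

A *local embedding* of $B$ in a system $Ax\le b$ assigns an integer point $x(w)\in P$ to each 0-1 solution $w$ of $Bw=\mathbf 1$, in such a way that, on these solutions:

- each coordinate of $x(w)$ is a 9-local function of $w$;
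- the slack of each row at $x(w)$ is a sum of nonnegative 9-local functions of $w$.

**Theorem 4** *Fix $r\ge1$ and a rational $\eta\in(0,\frac14]$. Suppose that, for every cubic $B$, an instance of a given formulation and a local embedding of $B$ in it can be computed in polynomial time. Then there are a constant $\gamma$ and a polynomial-time map from pairs $(\Sigma_0,k)$ to triples $(B,w^*,x^*)$, with $x^*\in P$, such that:*

*(i) every affine equation satisfied by all pairs $(w,x(w))$ is satisfied by $(w^*,x^*)$;*

*(ii) if $\tau(\Sigma_0)\le k$, then $w^*(O(R))\le2\eta$ for some $R\subseteq I$ with $|R|\ge3$ odd;*

*(iii) if $\tau(\Sigma_0)>\gamma k$, then $x^*\in\hat P_r$.*

**Proof.** Put $D:=45(r+1)$ and $\gamma:=D^32^Dr/\eta$. Apply Lemmas 1 and 4, and write $x(z):=x(w(z))$. Define

$$\varepsilon:=\frac{4\eta}{kL^2},\qquad w^*:=E_\varepsilon[w],\qquad x^*:=E_\varepsilon[x].$$

Each coordinate of $x(z)$ is 45-local, so these vectors can be computed in polynomial time. Assertion (i) follows from linearity. Assertion (ii) follows from (2) and Lemma 1(i).

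Let $Q$ be the level-$r$ Sherali-Adams relaxation, and let $y(z)\in Q$ be the vector of monomials of $x(z)$. Each coordinate of $y(z)$ is a product of at most $r+1$ coordinates of $x(z)$, so it is $D$-local.

Each slack of $Q$ at $y(z)$ is a slack of $P$ multiplied by a nonnegative $45r$-local function. It is thus a sum of nonnegative $D$-local functions. Lemma 2 gives $E_0[y]\in Q$. By convexity, $E_\varepsilon[y]\in Q$, and hence $x^*\in P$.

If $\tau(\Sigma_0)>\gamma k$, then $\tau(\Sigma)>\gamma kL^2=D^32^{D+2}r/\varepsilon$. Theorem 3 gives $E_\varepsilon[y]\in Q_r$, and (iii) follows by projection. □

## 5 Applications

By Theorems 2 and 4, two things remain to be done for each formulation in Theorem 1:

- give a local embedding of an arbitrary cubic matrix $B$;
- turn a set $R$ as in Theorem 4(ii) into a cut whose rows have total slack at most $w^*(O(R))$.

The bounds $0\le x\le1$ belong to every formulation. We call a row *always tight* if it is tight at every $x(w)$. By Theorem 4(i), it is then tight at $x^*$.

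**Lemma 5** *Suppose that, for each $j\in J$, some variable $\xi_j$ of the formulation equals $w_j$ at every $x(w)$. Suppose also that, for each $i\in I$, some always tight rows add up to an inequality congruent modulo 2 to $\sum_jB_{ij}\xi_j\le1$. Then every $R\subseteq I$ of odd size yields a {0, ½}-cut whose rows have total slack at most $w^*(O(R))$.*

**Proof.** Collect these rows for all $i\in R$, together with $-\xi_j\le0$ for $j\in O(R)$. Their sum has even coefficients and an odd right-hand side. Keep the rows that occur an odd number of times. □

To obtain cuts of a special form, we need one more definition. An *incidence* is a pair $(i,j)$ with $B_{ij}=1$. If column $j$ has at least two incidences with rows of $R$, we declare two of them *kept*. All other incidences with rows of $R$ are *dropped*. Since $B$ is cubic, each column of $O(R)$ has exactly one dropped incidence, and the other columns have none.

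### 5.1 The Clique Partitioning Polytope

There is a variable $x(u,v)$ for each edge of a complete graph, equal to 1 when $u$ and $v$ lie in the same class of a partition. The rows are

$$x(u,v)+x(v,t)-x(u,t)\le1 \tag{3}$$

for all distinct nodes $u,v,t$.

Take a node $o$, two nodes $a_j,t_j$ for each column $j$, and two nodes $p_i,q_i$ for each row $i$. The partition associated with $w$ is defined as follows.

- The nodes $o$ and $a_j$, $j\in J$, lie in different classes.
- Node $t_j$ joins $a_j$ if $w_j=1$, and joins $o$ otherwise.
- Let row $i$ have columns $j,k,l$, in a fixed order. If $w_l=1$, then $\{p_i,q_i\}$ is a class. Otherwise $p_i$ joins $t_k$, and $q_i$ joins $a_l$.

The class of each node is determined by at most three entries of $w$, so the embedding is local. Put $\xi_j:=x(a_j,t_j)$.

Call a path $u,v,t$ *complementary* if $x(u,v)+x(v,t)=1$ and $x(u,t)=0$ for every $w$. For such a path, (3) and $-x(u,t)\le0$ are always tight. Modulo 2, their sum is $x(u,v)+x(v,t)\le1$.

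Fix a row $i$ with columns $j,k,l$. The paths $o,t_j,a_j$ and $o,t_k,a_k$ are complementary. The row

$$x(t_j,o)+x(o,t_k)-x(t_j,t_k)\le1$$

is always tight, because $w_j+w_k\le1$. Finally, the edges of the path

$$t_j,\ t_k,\ p_i,\ q_i,\ a_l,\ t_l$$

have values $w_l,\,1-w_l,\,w_l,\,1-w_l,\,w_l$, and nodes two steps apart on it are never in the same class. This gives four more complementary paths.

These seven inequalities add up to $\xi_j+\xi_k+\xi_l\le1$ modulo 2. Hence Lemma 5 applies.

### 5.2 The Asymmetric Traveling Salesman Polytope

There is a variable for each arc of a complete digraph on $V$. The rows are

$$\mathrm{out}(v):\ \sum_u x(v,u)=1,\qquad \mathrm{in}(v):\ \sum_u x(u,v)=1\qquad(v\in V), \tag{4}$$

$$\sum_{u,v\in S}x(u,v)\le|S|-1\qquad(S\subsetneq V,\ |S|\ge2). \tag{5}$$

Two arcs are *incompatible* if they share their tail, share their head, or are opposite. An *odd closed alternating trail (CAT)* is a cyclic sequence of an odd number of arcs in which exactly the consecutive pairs are incompatible.

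Each consecutive pair selects a row: $\mathrm{out}(v)$ for a common tail $v$, $\mathrm{in}(v)$ for a common head $v$, and (5) on two nodes for opposite arcs. The *lifted odd CAT inequality* is obtained by halving the sum of the selected rows and rounding down all coefficients and the right-hand side. Equivalently, it is the {0, ½}-cut given by these rows and the nonnegativity constraints of the arcs that they cover an odd number of times.

**The embedding.** The construction is in the spirit of Papadimitriou (1978). Take two nodes $u_p,v_p$ for each incidence $p$. Take a *hub* $h_i$ for each row, a hub $h_j$ for each column, and $3(|I|+|J|)$ *spare* hubs. Order the hubs cyclically with the spare ones consecutive, and let $h^+$ be the successor of $h$.

Let $x(w)$ be the weighted sum of the following paths:

- for each incidence $p=(i,j)$, the path $h_i,u_p,v_p,h_i^+$, with weight $w_j$;
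- for each column $j$, with incidences $p_1,\dots,p_t$, the path $h_j,v_{p_1},u_{p_1},\dots,v_{p_t},u_{p_t},h_j^+$, with weight $1-w_j$;
- for each column $j$, the arc $(h_j,h_j^+)$, with weight $w_j$;
- for each spare hub $h$, the arc $(h,h^+)$, with weight 1.

Let $w$ be any real vector with $Bw=\mathbf 1$ and $0\le w\le1$. The paths from each hub to its successor have total weight 1. So do the paths through each node that is not a hub. Hence (4) holds.

Given (4), inequality (5) says that the arcs entering $S$ have total value at least 1. We check this in three cases.

- If $S$ contains some but not all hubs, choose $h\notin S$ with $h^+\in S$. All paths starting at $h$ enter $S$.
- If $S$ contains no hub, all paths through a fixed node of $S$ enter $S$.
- If $S$ contains every hub, apply the previous argument to $V\setminus S$ and use (4).

Thus $x(w)\in P$, and $x(w)$ is a tour when $w$ is integer. Each coordinate depends on at most one entry of $w$. By Farkas' lemma, each slack agrees on $Bw=\mathbf 1$ with a nonnegative combination of the functions $1$, $w_j$ and $1-w_j$. The embedding is therefore local.

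**The trail.** We assemble an odd CAT from node-disjoint *pieces*. A *source piece* has two free tails, and a *sink piece* has two free heads. A connecting arc will be attached at each free end.

For each $i\in R$, the single node $h_i$ is a source piece, with both free tails at $h_i$. It selects the one row $\mathrm{out}(h_i)$.

Now consider a column with kept incidences $p_a$ and $p_b$, where $a<b$. Write $u_c,v_c$ for $u_{p_c},v_{p_c}$. The sequence

$$(v_a,u_a),\ (u_a,v_a),\ (u_a,v_{a+1}),\ (u_{a+1},v_{a+1}),\ \dots,\ (u_b,v_b),\ (v_b,u_b)$$

is a sink piece with free heads $u_a$ and $u_b$. It selects an even number of rows, namely:

- $\mathrm{in}(u_a)$ and $\mathrm{in}(u_b)$;
- (5) for $\{u_a,v_a\}$ and for $\{u_b,v_b\}$;
- $\mathrm{out}(u_c)$ and $\mathrm{in}(v_{c+1})$ for $a\le c<b$.

The numbers of source and sink pieces differ by at most $|I|+|J|$. We make them equal by using disjoint triples $f,g,h$ of consecutive spare hubs. Such a triple can serve in either of two ways.

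- The sequence $(f,g),(h,g),(g,h)$ is a source piece with free tails $f$ and $g$. It selects $\mathrm{out}(f)$, $\mathrm{in}(g)$, $\mathrm{out}(g)$, and (5) for $\{g,h\}$.
- The sequence $(g,h),(g,f),(f,g)$ is a sink piece with free heads $h$ and $g$. It selects $\mathrm{in}(h)$, $\mathrm{out}(g)$, $\mathrm{in}(g)$, and (5) for $\{f,g\}$.

Arrange the source and sink pieces alternately around a cycle. Join each two neighboring pieces by an arc from a free tail to a free head, using every free end once. These arcs exist because the digraph is complete. They are distinct because $|R|\ge3$. All of them go from source pieces to sink pieces, so no two are opposite.

In the resulting cyclic sequence, two arcs are incompatible exactly when they are consecutive. Its length equals the number of selected rows, which has the parity of $|R|$. It is therefore an odd CAT.

All selected rows are always tight. Consider the arcs of the paths that define $x(w)$. From the lists above, each is covered zero or two times by the selected rows, with one kind of exception. The arc $(h_i,u_p)$ of a dropped incidence $p=(i,j)$ is covered once, and it has value $w_j^*$. All arcs outside these paths have value zero.

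The total slack is thus $w^*(O(R))$. Hence $x^*$ violates the lifted odd CAT inequality by at least $\frac12-\eta$.

### 5.3 The Uncapacitated Plant Location Polytope

For clients $i$ and plants $j$, the rows are $\sum_jx_{ij}=1$ and $x_{ij}-y_j\le0$.

Let the clients be the rows of $B$, and let the plants be its columns. Put $y_j:=w_j$ and $x_{ij}:=B_{ij}w_j$. This embedding is local.

For a client $i$, add its equation, the rows $x_{ij}-y_j\le0$ with $B_{ij}=1$, and the rows $-x_{ij}\le0$ with $B_{ij}=0$. All are always tight, and their sum is $\sum_jB_{ij}y_j\le1$ modulo 2. Lemma 5 applies with $\xi_j:=y_j$.

### 5.4 The Acyclic Subgraph and Linear Ordering Polytopes

Both formulations have a variable for each arc of a complete digraph. The acyclic subgraph formulation has the row

$$x(C)\le|C|-1 \tag{6}$$

for every directed cycle $C$. The linear ordering formulation has (6) for $|C|=3$, and the equations $x(u,v)+x(v,u)=1$.

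Take an odd number $\kappa$ of directed cycles such that no arc lies in more than two, and let $M$ be their union. Combining their rows (6) with $x\le1$ on the arcs covered once gives the {0, ½}-cut

$$x(M)\le|M|-\frac{\kappa+1}{2}. \tag{7}$$

This is the class that Caprara and Fischetti (1996) related to the Möbius ladder inequalities.

Take nodes $a_j,b_j$ for each column. Take nodes $c_1,c_2,c_3$ for each row, with indices read modulo 3, and let $j_1,j_2,j_3$ be the columns of that row. Given $w$, place the nodes on a line as follows.

- If $w_j=1$, put $a_j$ at $0$ and $b_j$ at $1$. Otherwise put $a_j$ at $3$ and $b_j$ at $-3$.
- In each row, let $s$ be the index with $w_{j_s}=1$. Put $c_{s+1},c_{s+2},c_s$ at $-2,-1,2$, respectively.

Break ties by a fixed order, and let $x(u,v)=1$ if $u$ precedes $v$. Each position depends on at most three entries of $w$. At a linear order, the slack of any row (6) is a sum of slacks of triangles. The embedding is therefore local for both formulations.

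For each row and each $s\in\{1,2,3\}$, writing $j:=j_s$, we have

$$x(a_j,b_j)=w_j,\qquad x(c_s,c_{s+1})=1-w_j,\qquad x(c_{s+1},a_j)=x(b_j,c_s)=1.$$

So (6) is always tight for the triangle $c_1,c_2,c_3$ of each row. It is also always tight for the 4-cycle $c_s,c_{s+1},a_j,b_j$ of each incidence.

Take the triangles of the rows in $R$ and the 4-cycles of the kept incidences. Their number is odd, and no arc lies in more than two of them. The arcs covered once have value 1, except for one arc of value $1-w_j^*$ for each dropped incidence. The rows that give (7) thus have total slack $w^*(O(R))$.

In the linear ordering formulation, replace each 4-cycle by the triangles $c_s,c_{s+1},a_j$ and $a_j,b_j,c_s$, minus the equation on $\{c_s,a_j\}$. The sum of the rows and the total slack do not change.

### 5.5 The Set Partitioning, Stable Set and Boolean Quadric Polytopes

For the set partitioning system $Bx=\mathbf 1$, the identity is a local embedding and Lemma 5 applies directly. The cases of two odd coefficients per row, and of two per column apart from the bounds, are polynomial by the results of Caprara and Fischetti. Three ones per row and column already give Theorem 1.

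The *fractional stable set polytope* of a graph is defined by $x_j+x_k\le1$ for all edges $jk$. Its *triangle inequalities* are $x_j+x_k+x_l\le1$ for all triangles of the graph. Join two columns of $B$ when they share a row, and put $x(w):=w$. The embedding is local. Each row of $B$ is an always tight triangle inequality, so Lemma 5 applies.

The *standard Boolean quadric relaxation* has the rows

$$0\le X_{jk}\le x_j,\qquad X_{jk}\le x_k,\qquad x_j+x_k-X_{jk}\le1$$

for all pairs $j,k$. Its *triangle inequalities* are

$$x_j+x_k+x_l-X_{jk}-X_{jl}-X_{kl}\le1$$

and their images under complementation of variables. Put $x_j:=w_j$ and $X_{jk}:=w_jw_k$, which is a local embedding. For a row of $B$ with columns $j,k,l$, the displayed triangle inequality and the three rows $-X\le0$ are always tight. Again Lemma 5 applies.

This completes the proof of Theorem 1. □

For the last two relaxations, taken without triangle inequalities, one can optimize over $P_1$ in polynomial time (Gerards and Schrijver, 1986; Boros, Crama and Hammer, 1992). This does not extend to a second round.

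**Corollary 3** *Let $P$ be the fractional stable set polytope or the standard Boolean quadric relaxation. For every fixed $r\ge2$, separation and linear optimization over $P_r$ are NP-hard.*

**Proof.** Let $T$ be obtained from $P$ by adding the triangle inequalities. These are {0, ½}-cuts for $P$, so $P_1\subseteq T\subseteq P$. Hence

$$\hat T_r\subseteq T_r\subseteq P_r\subseteq P_2\subseteq T_{1/2}.$$

By Theorem 1 applied to $T$, testing membership in $P_r$ is NP-hard. For fixed $r$, the polytope $P_r$ is defined by inequalities of polynomial encoding length. The assertion on optimization then follows from its equivalence with separation (Grötschel, Lovász and Schrijver, 1988). □

The same equivalence shows that optimization over $P_{1/2}$, and over $P_r$ for each fixed $r\ge1$, is NP-hard for every formulation of Theorem 1.

## 6 Conclusions

We have shown that {0, ½}-cuts are NP-hard to separate for each of the five formulations to which Caprara and Fischetti applied them. The same holds for lifted odd CAT inequalities, which answers the question they left open. The hardness persists when an almost maximally violated cut is promised, and when the algorithm may return any inequality of bounded rank, including one derived in a Sherali-Adams lift of fixed level. To treat a further formulation, it suffices to give a local embedding that satisfies Lemma 5.

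The result has three limits. First, it does not exclude a tractable family of unbounded rank that implies these cuts. Second, the points we construct need not be vertices of $P$. Third, we have not shown that our inequalities (7) meet the additional conditions that define Möbius ladders in the strict sense, so the complexity of separating that subclass is not decided here.
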